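\documentclass[aps,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\def\id{\mathsf{id}}
\def\tr{\operatorname{tr}}
\def\cp{{\cal P}}
\def\cc{{\cal C}}
\def\cq{{\cal Q}}
\def\T{{\cal T}}
\def\G{{\cal G}}
\def\N{{\cal N}}
\def\M{{\cal M}}
\def\K{{\cal K}}
\def\W{{\cal W}}
\def\E{{\cal E}}
\def\Z{{\cal Z}}
\def\ten{{\rm ten}}
\def\mix{{\rm mix}}

\begin{document}

\title{From non-additivity to non-convexity of the quantum, private and classical capacities of a quantum channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum channel can contribute more than its capacity when it is used in parallel with another channel, and also when it is mixed with one. Each effect defines a potential capacity, and Elkouss and Strelchuk conjectured that the two are closely related. We prove exact relations for all finite-dimensional channels. For quantum and private communication, the two potential capacities are equal once the channel is accompanied by an arbitrarily large forward classical channel, which changes neither its capacity nor its value in parallel use. For classical communication, they are equal after regularization, if the channel may be padded with a constant channel. In particular, the classical capacity is convex for all channels if and only if it is additive for all channels.
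\end{abstract}

\maketitle

\section{Introduction}

Shannon's capacity assigns a classical channel a value that no context can raise. Parallel use gives the sum of two capacities, and a random choice between two channels gives at most their average. Both statements fail for the quantum capacity $\cq$~\cite{SY} and for the private capacity $\cp$~\cite{LWZG,SS,ES} of quantum channels. For both tasks, two channels of zero capacity can even have positive capacity together~\cite{SY,ZW,UHE}.

Each failure suggests a measure of what a channel $\N$ is worth in the best context. Let $\T$ be $\cq$, $\cp$ or the classical capacity $\cc$. Winter and Yang~\cite{WY}, following~\cite{SSW}, studied
\begin{equation}
\T_\ten(\N)=\sup_{\K}\big[\T(\N\otimes\K)-\T(\K)\big].
\end{equation}
Elkouss and Strelchuk~\cite{ES} introduced its counterpart for mixtures,
\begin{equation}
\T_\mix(\N)=\sup_{p,\M}\G_{p,\M}(\N),\qquad
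\G_{p,\M}(\N)=\frac{\T(p\N+(1-p)\M)-(1-p)\T(\M)}{p},
\end{equation}
where $0<p\le1$ and $\M$ has the same input and output spaces as $\N$. They noted that the known violations of convexity were all built from violations of additivity. They conjectured a close relation between the two properties, and between the two potential capacities.

One direction is known. Wolf and P\'erez-Garc\'ia showed that additivity implies convexity~\cite{WP}, and their argument gives $\T_\mix\le\T_\ten$. The other direction faces a real obstacle. In a mixture, the sender Alice does not know which channel will act. A code that needs $\N$ in one position and $\K$ in another usually meets the wrong pair, and for $\cq$ and $\cp$ a wrong pair can contribute a negative rate. The proofs in~\cite{SY,ES} control this loss for particular channels and inputs.

Here we remove the obstacle for arbitrary channels. Let $\Delta_D$ be the noiseless classical channel on $\mathbb C^D$, which measures its input in a fixed basis. For $\T\in\{\cq,\cp\}$, tensoring with $\Delta_D$ changes neither $\T$ nor $\T_\ten$. We show that it raises $\T_\mix$ all the way to $\T_\ten$ as $D\to\infty$ (Theorem~\ref{thm:pot}). Behind this is a simulation theorem: if each of two channels is accompanied by a suitable measurement, their flagged mixture performs almost as well as their parallel use (Theorem~\ref{thm:sim}).

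For $\cc$, classical communication is not free, and we use a different construction. It removes almost all the capacity of a helper channel while preserving the help it gives. This shows that $\cc_\ten$ is the regularization of $\cc_\mix$, provided that the channel is padded with a constant channel $\Z_D$ on $\mathbb C^D$ to make room for the helper (Theorem~\ref{thm:cl}). Table~\ref{tab} collects the results.

\begin{table}[h]
\begin{center}
\begin{tabular}{c|c|c|c}
 & Additivity & Convexity & $\T_\ten(\N)$ equals\\
\hline
$\cq$ & No~\cite{SY} & No~\cite{SY} & $\lim_D\cq_\mix(\N\otimes\Delta_D)$\\
$\cp$ & No~\cite{LWZG,SS} & No~\cite{ES} & $\lim_D\cp_\mix(\N\otimes\Delta_D)$\\
$\cc$ & \multicolumn{2}{c|}{Equivalent (Theorem~\ref{thm:cl})} & $\lim_n\frac1n\sup_D\cc_\mix(\N^{\otimes n}\otimes\Z_D)$
\end{tabular}
\caption{Additivity, convexity, and the identities proved in this paper.}
\label{tab}
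\end{center}
\end{table}

\section{Communication tasks}

All systems are finite dimensional and logarithms are binary. Each capacity is a regularization, $\T(\N)=\lim_n\frac1n\T^{(1)}(\N^{\otimes n})$, and the limit is also the supremum. Here $\cq^{(1)}$, $\cp^{(1)}$ and $\cc^{(1)}$ are the coherent, private and Holevo information~\cite{Wilde}. The capacities are superadditive, satisfy $\T(\N^{\otimes n})=n\T(\N)$, and do not increase under pre- or post-processing. The last property holds for $\T^{(1)}$ too.

We treat quantum and private communication together. Let Alice hold $XS$ and the receiver Bob hold $B$ in a state $\omega$, and let $E$ purify it. Write $\bar X$ for the register $X$ after a measurement in a fixed basis, and set
\begin{equation}
\label{eq:J}
J(\omega)=H(\bar X|E)-H(\bar X|B)=H(\bar XSB)-H(XSB)-H(\bar XB)+H(B).
\end{equation}
Then $\cp^{(1)}(\N)$ is the maximum of $J((\id\otimes\N)(\xi))$ over states $\xi^{XSA}$. The same maximum with trivial $S$ is $\cq^{(1)}(\N)$. In both cases a pure $\xi$ attains it.

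By \eqref{eq:J}, $J$ is continuous and additive on product states. If Bob holds a classical register, $J$ is the average of its values conditioned on that register. Conditioning on the output of $\Delta_D$ gives the familiar identities
\begin{equation}
\label{eq:free}
\T(\N\otimes\Delta_D)=\T(\N),\qquad \T_\ten(\N\otimes\Delta_D)=\T_\ten(\N)\qquad\text{for }\T\in\{\cq,\cp\}.
\end{equation}
Moreover, any state $\omega$ of $k$ blocks $X_iS_iB_i$, with marginals $\omega_i$, satisfies
\begin{equation}
\label{eq:super}
J(\omega)\ge\sum_{i=1}^kJ(\omega_i).
\end{equation}
Indeed, $H(\bar X_1\dots\bar X_k|B_1\dots B_k)\le\sum_iH(\bar X_i|B_i)$. Let $E_i$ consist of $E$ and all blocks other than $i$, so that it purifies $\omega_i$. The chain rule and data processing give $H(\bar X_1\dots\bar X_k|E)\ge\sum_iH(\bar X_i|E_i)$.

We write $p\N\oplus(1-p)\K$ for the flagged mixture, in which Bob learns which channel acted. We compare it with parallel use in the same proportions,
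\begin{equation}
\T_p(\N,\K)=\lim_{n\to\infty}\frac1n\T\big(\N^{\otimes\lfloor pn\rfloor}\otimes\K^{\otimes\lfloor(1-p)n\rfloor}\big).
\end{equation}
By superadditivity, the limit exists, equals the supremum, and is unchanged if $\T^{(1)}$ replaces $\T$. For all three capacities,
\begin{equation}
\label{eq:converse}
\T(p\N+(1-p)\K)\le\T(p\N\oplus(1-p)\K)\le\T_p(\N,\K)\le p\T_\ten(\N)+(1-p)\T(\K).
\end{equation}
The first inequality is data processing. The second is the argument of~\cite{WP}. Conditioning on the flags bounds the information of $n$ uses by the mean of $\T(\N^{\otimes j}\otimes\K^{\otimes(n-j)})$ over a binomial $j$. For any $\delta>0$ this quantity is at most $\lceil(1+\delta)n\rceil\T_p(\N,\K)$ with probability tending to one, and it is always $O(n)$. The third inequality follows by removing the factors $\N$ one at a time. The same telescoping, together with \eqref{eq:converse}, gives
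\begin{equation}
\label{eq:easy}
\T_\mix(\N^{\otimes n})\le\T_\ten(\N^{\otimes n})\le n\T_\ten(\N).
\end{equation}

\section{Quantum and private capacities}

In this section $\T\in\{\cq,\cp\}$. Take channels $\N^{A\to B}$ and $\K^{A'\to B'}$. Let $\Delta^0$ and $\Delta^1$ measure a further register $F$ in two orthonormal bases and output the result. We consider the following channel with input $AA'F$:
\begin{equation}
\label{eq:W}
\W=p\,\big(\N\otimes\tr_{A'}\otimes\Delta^0\big)\ \oplus\ (1-p)\,\big(\tr_A\otimes\K\otimes\Delta^1\big).
\end{equation}
By \eqref{eq:free}, its two branches have capacities $\T(\N)$ and $\T(\K)$.

\begin{theorem}
\label{thm:sim}
Let $\T\in\{\cq,\cp\}$ and $0<p<1$. For all channels $\N$ and $\K$, the supremum of $\T(\W)$ over the register $F$ and the two bases equals $\T_p(\N,\K)$.
\end{theorem}

For $p=1/2$ the supremum is $\frac12\T(\N\otimes\K)$. Thus every violation of additivity yields violations of convexity approaching half its size.

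The idea is as follows. If Alice knew the flags, she could teleport a code into the right positions after the transmission. She does not know them, but the measurement in each position knows its own flag, and these measurements can jointly perform the teleportation for her. Two lemmas, proved in the Supplemental Material, make this precise.

The first concerns port-based teleportation~\cite{IH}. In this protocol the receiver only selects systems, called ports, so the selection can be made after a channel has acted on them.

\begin{lemma}
\label{lem:port}
Fix a state $\rho$ and $\delta>0$. Suppose Alice holds $k\le(1-\delta)\ell$ message systems and the purifications of $\ell$ ports in the state $\rho^{\otimes\ell}$. She has a measurement whose outcome is an ordered list of $k$ distinct ports, with the following property. Let $\Lambda_i$ be the channel from the messages to the $i$th listed port, and let $\tr_{\ne i}$ discard all messages but the $i$th. For every $i$ and every extension $\xi$ of the message state $\rho^{\otimes k}$,
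\begin{equation}
\big\|\big((\Lambda_i-\tr_{\ne i})\otimes\id\big)(\xi)\big\|_1\le\eta_\ell,
\end{equation}
where $\eta_\ell$ depends only on $\rho$, $\delta$ and $\ell$, and tends to zero as $\ell\to\infty$.
\end{lemma}

The measurement is the multi-port square-root measurement of~\cite{SHO,KMSH,SMKH}, whose joint fidelity was shown to approach one for $k=o(\ell)$ and maximally entangled ports. We need almost one message per port and an arbitrary $\rho$, but by \eqref{eq:super} only the error of each single message matters. Closely related reductions to product inputs have recently been used for two-way capacities~\cite{twoway} and for the classical capacity~\cite{marginal,indep}.

The second lemma is a form of instantaneous non-local measurement, due to Vaidman~\cite{Vaidman}. Our proof follows the method of Beigi and K\"onig~\cite{BK}.

\begin{lemma}
\label{lem:nonlocal}
Let $\E^s$, $s\in\{0,1\}^m$, be measurements on a system $G$, regarded as channels with classical output, and let $\eta>0$. There are a register $F$, two basis measurements $\Delta^0,\Delta^1$ on $F$, a channel ${\cal V}$ from $G$ to $F^{\otimes m}$, and classical functions $f_s$ such that, for every $s$,
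\begin{equation}
\big\|f_s\circ(\Delta^{s_1}\otimes\dots\otimes\Delta^{s_m})\circ{\cal V}-\E^s\big\|_\diamond\le\eta .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The upper bound follows from \eqref{eq:free} and \eqref{eq:converse}.

For the lower bound, fix $0<\delta<1$. Choose $n$ so large that $a=\lfloor pn\rfloor$ and $b=\lfloor(1-p)n\rfloor$ are positive, and that some pure input $\psi$ of $\N^{\otimes a}\otimes\K^{\otimes b}$, with reference $XS$, has an output $\omega$ with
\begin{equation}
J(\omega)\ge n\big(\T_p(\N,\K)-\delta\big).
\end{equation}
For $\T=\cq$ the register $S$ is trivial. Let $\rho_1,\dots,\rho_{a+b}$ be the marginals of $\psi$ on the channel inputs. We code over $m$ uses of $\W$, and put $\ell=\lfloor(1-\delta)m/n\rfloor$ and $k=\lfloor(1-\delta)\ell\rfloor$.

\emph{The input.} Divide the $m$ registers $A$ as evenly as possible among the types $1,\dots,a$. Divide the $m$ registers $A'$ likewise among the types $a+1,\dots,a+b$. These registers are the ports. Alice prepares each port of type $j$ independently in the state $\rho_j$, together with a purification. She also prepares $\psi^{\otimes k}$ and keeps its references $X_iS_i$. Let $G$ consist of all the other systems of $\psi^{\otimes k}$ and the purifications of all the ports.

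\emph{The measurement she would like to make.} Let $s\in\{0,1\}^m$ be the string of flags, with $0$ standing for $\N$. Call a port live if $\N$ or $\K$ acts on it. The number of live ports of each type is binomial, with mean at least $m/n-1$. Hence, with probability $1-o(1)$ as $m\to\infty$, every type has at least $\ell$ live ports. Call such strings $s$ good.

For good $s$, define the measurement $\E^s$ on $G$ as follows. For each type $j$ it applies Lemma~\ref{lem:port}, using the $j$th input systems of $\psi^{\otimes k}$ as messages and the first $\ell$ live ports of type $j$. For other $s$, let $\E^s$ be trivial.

Suppose that $s$ is good and $\E^s$ is performed. Form block $i$ from $X_iS_i$ and the $i$th listed port of each type. The teleportations of different types act on disjoint systems, and $\psi^{\otimes k}$ extends each $\rho_j^{\otimes k}$. We may therefore replace $\Lambda_i$ by $\tr_{\ne i}$ one type at a time. This shows that block $i$ is within $o(1)$ of $\psi$ in trace norm, uniformly in $i$. The same channel acts on all live ports of a given type, so its action commutes with the selection. If Bob selects the corresponding outputs, each block is within $o(1)$ of $\omega$.

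\emph{Letting the channel make the measurement.} Apply Lemma~\ref{lem:nonlocal} to the family $\E^s$ with $\eta=1/m$. This fixes $F$ and the bases, and hence a channel $\W_m$ of the form \eqref{eq:W}. Alice applies ${\cal V}$ to $G$ and feeds the resulting registers $F$ into the $m$ uses. Nothing she does depends on $s$. Bob receives $s$ and the outcomes of $\Delta^{s_1},\dots,\Delta^{s_m}$. He evaluates $f_s$ and selects the listed outputs, or prepares a fixed state if $s$ is not good.

Each of the $k$ blocks of the final state is within $o(1)$ of $\omega$, and the dimension of a block does not depend on $m$. Continuity of $J$ and \eqref{eq:super} give
\begin{equation}
\T(\W_m)\ge\frac1m\T^{(1)}(\W_m^{\otimes m})\ge\frac km\big(J(\omega)-o(1)\big)
\ge(1-\delta)^2\big(\T_p(\N,\K)-\delta\big)-o(1).
\end{equation}
Let $m\to\infty$ and then $\delta\to0$.
\end{proof}

We can now compare the two potential capacities. No optimization over the mixing parameter is needed.

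\begin{theorem}
\label{thm:pot}
Let $\T\in\{\cq,\cp\}$. For every channel $\N$ and every $0<p<1$,
\begin{equation}
\label{eq:pot}
\T_\ten(\N)=\lim_{D\to\infty}\T_\mix(\N\otimes\Delta_D)=\lim_{D\to\infty}\sup_\M\G_{p,\M}(\N\otimes\Delta_D).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:free} and \eqref{eq:easy}, both sequences are bounded above by $\T_\ten(\N)$. It suffices to bound the last one from below.

Take any channel $\K_0$, and let $\K=\K_0^{\otimes r}$ with $r(1-p)>p$. Pair each use of $\N$ with one use of $\K_0$, and use the remaining copies of $\K_0$ alone. This gives
\begin{equation}
\T_p(\N,\K)\ge p\big[\T(\N\otimes\K_0)-\T(\K_0)\big]+(1-p)\T(\K).
\end{equation}
Given $\epsilon>0$, Theorem~\ref{thm:sim} provides $\W$ with $\T(\W)\ge\T_p(\N,\K)-p\epsilon$.

It remains to fit $\W$ into the definition of $\G$. Let $\mathbb C^D=A'\otimes F\otimes B'\otimes\mathbb C^2$, with a product basis whose factor on $F$ is the basis of $\Delta^0$. The channel $\M$ applies $\K$ to $A'$ and writes the output in the register $B'$. It applies $\Delta^1$ to $F$ and writes the outcome in $F$. It discards its other inputs, puts fixed states in $B$ and $A'$, and sets the last qubit to $\ket1$. Then $\T(\M)\le\T(\K)$ by \eqref{eq:free}.

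If Alice sets the last qubit to $\ket0$, it serves as a flag, and $p\,\N\otimes\Delta_D+(1-p)\M$ simulates $\W$. Hence
\begin{equation}
\G_{p,\M}(\N\otimes\Delta_D)\ge\T(\N\otimes\K_0)-\T(\K_0)-\epsilon .
\end{equation}
The same bound holds for all larger $D$, since Alice can restrict her input to a subspace.
\end{proof}

The side channel cannot be dropped from the last expression in \eqref{eq:pot}. Fix $p>1/2$, and let $\N$ be the $d$-dimensional erasure channel with erasure probability $1/(2p)$. Every mixture $p\N+(1-p)\M$ contains a constant channel with weight $1/2$. It is thus a post-processing of the 50\% erasure channel, and $\G_{p,\M}(\N)\le0$. On the other hand, the rocket channel of~\cite{SS} gives $\T_\ten(\N)\ge(1-\frac1{2p})\log d-2$ for $d\ge9$.

However, further copies of $\N$ can play the role of the side channel. So the question of whether a channel is useless in every context has the same answer for mixtures and for tensor products, with nothing appended to the channel.

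\begin{corollary}
\label{cor}
Let $\T\in\{\cq,\cp\}$. If $\T_\ten(\N)=0$, then $\T_\mix(\N^{\otimes n})=0$ for all $n$. If $\T_\ten(\N)>0$, then $\liminf_n\frac1n\T_\mix(\N^{\otimes n})>0$.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:easy}. For the second, write $\gamma(\N,\M)=2\T(\frac12\N\oplus\frac12\M)-\T(\M)$. Theorem~\ref{thm:pot} gives $D$ and $\M$ with $\gamma(\N\otimes\Delta_D,\M)>0$.

The channel $\N$ is not constant, so two pure inputs have different outputs. For large $t$, define an isometry $V$ from $A\otimes\mathbb C^D$ to $A^{\otimes t}$ as follows. It leaves $A$ alone, encodes the bits of the basis label in long repetition codes, and stores an orthogonal copy of the label in further inputs, whose outputs Bob discards. After decoding, $\N^{\otimes t}$ simulates $\N\otimes\Delta_D$ with error tending to zero.

Let $\M_t$ undo $V$, apply $\M$ and embed the output in $B^{\otimes t}$, so that $\T(\M_t)\le\T(\M)$. Capacities are continuous on channels of fixed dimensions~\cite{LS}. Hence $\gamma_0=\gamma(\N^{\otimes t},\M_t)>0$ for some $t$.

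Conditioned on the flags, $u$ independent copies of an input give $u$ times the value of $J$. Therefore $\gamma(\N^{\otimes tu},\M_t^{\otimes u})\ge u\gamma_0$. The entropy of a mixture exceeds the average entropy by an amount between zero and the entropy of the weights. By \eqref{eq:J}, removing the flag thus costs at most two bits per use. We obtain $\T_\mix(\N^{\otimes n})\ge\lfloor n/t\rfloor\gamma_0-4$, where leftover copies of $\N$ are matched by a constant channel in the other branch.
\end{proof}

\section{Classical capacity}

The measurements used above have a large classical capacity, which that protocol wastes. We now use only the constant channel $\Z_D$, which maps every state on $\mathbb C^D$ to $\proj0$. It changes neither $\cc$ nor $\cc_\ten$.

\begin{theorem}
\label{thm:cl}
For every channel $\N$,
\begin{equation}
\cc_\ten(\N)=\lim_{n\to\infty}\frac1n\sup_D\cc_\mix(\N^{\otimes n}\otimes\Z_D).
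\end{equation}
Consequently, $\cc$ is convex in all finite dimensions if and only if it is additive for all pairs of channels.
\end{theorem}

A wrong pair of channels never contributes a negative Holevo information. The loss comes instead from a helper that is left idle and fails to deliver its own capacity. We therefore remove that capacity.

Fix a channel $\K$ and $\epsilon>0$, and let $L=\lceil2^{n(\cc(\K)+\epsilon)}\rceil$. The channel $\K_n$ first applies $\K^{\otimes n}$. It then draws a list of $L$ independent, uniformly random permutations of the $n$ outputs, and applies one of them, chosen uniformly. Bob receives the list, but is not told which entry was used. Revealing the entry would add at most $\log L$ bits to his information, so
\begin{equation}
\label{eq:help}
\cc^{(1)}(\N^{\otimes n}\otimes\K_n)\ge\cc^{(1)}\big((\N\otimes\K)^{\otimes n}\big)-\log L .
\end{equation}
On its own, $\K_n$ is almost useless, even with inputs entangled over many uses.

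\begin{lemma}
\label{lem:list}
For fixed $\K$ and $\epsilon>0$, we have $\cc(\K_n)=O(\log n)$.
\end{lemma}

The proof is in the Supplemental Material. It rests on the recent continuity theorem of Cheng and Tomamichel~\cite{CT}. The use of announced random settings to keep a regularized capacity small comes from~\cite{LWZG,SS}.

\begin{proof}[Proof of Theorem~\ref{thm:cl}]
The upper bound follows from \eqref{eq:easy}.

For the lower bound, take $D$ large. Let $\M$ discard $A^{\otimes n}$, put a fixed state in $B^{\otimes n}$, and run $\K_n$ on the register $\mathbb C^D$, with its output orthogonal to $\ket0$. Then $\cc(\M)=\cc(\K_n)$, and the mixture $\W=p\,\N^{\otimes n}\otimes\Z_D+(1-p)\M$ is flagged.

As in~\cite{SY,ES}, we code across two uses. Alice takes two independent optimal ensembles for $\N^{\otimes n}\otimes\K_n$. She sends one to the $\N^{\otimes n}$ input of the first use and the $\K_n$ input of the second. She sends the other the opposite way. With probability $2p(1-p)$ the flags differ, and one ensemble meets the channels it was designed for. So $\cc(\W)\ge p(1-p)\cc^{(1)}(\N^{\otimes n}\otimes\K_n)$, and by \eqref{eq:help},
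\begin{equation}
\G_{p,\M}(\N^{\otimes n}\otimes\Z_D)\ge(1-p)\Big[\cc^{(1)}\big((\N\otimes\K)^{\otimes n}\big)-\log L\Big]-\frac{\cc(\K_n)}p .
\end{equation}
Choose $p=n^{-1/2}$. By Lemma~\ref{lem:list}, the right-hand side divided by $n$ tends to $\cc(\N\otimes\K)-\cc(\K)-\epsilon$. Since $\K$ and $\epsilon$ are arbitrary, the identity follows.

If $\cc$ is additive, \eqref{eq:converse} shows that it is convex. Otherwise $\cc_\ten(\N)>\cc(\N)$ for some $\N$. Then $\cc_\mix(\N^{\otimes n}\otimes\Z_D)>\cc(\N^{\otimes n}\otimes\Z_D)$ for some $n$ and $D$, which violates convexity.
\end{proof}

\section{Discussion}

The link between non-convexity and non-additivity seen in~\cite{SY,ES} does not depend on the channels used there. For $\cq$ and $\cp$, whatever a channel gains in parallel use it also gains in a mixture, given enough forward classical communication. For $\cc$ the same holds for long padded blocks, and the helper needs only a logarithmic capacity. Results about $\T_\ten$, such as the bounds of~\cite{WY} and the description of $\cc_\ten$ through entanglement cost in~\cite{indep}, therefore also describe mixtures.

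Several questions remain. We have not decided whether $\T_\mix(\N)=\T_\ten(\N)$ for the bare channel. Our counterexample concerns only a fixed $p>1/2$, and Corollary~\ref{cor} shows only that the regularized quantities vanish together. The side channel in our proof is enormous, and it would be useful to know how small it can be. Theorem~\ref{thm:cl} shows that convexity and additivity of $\cc$ stand or fall together, without deciding either. Finally, we have not treated the environment-assisted capacity considered in~\cite{ES}.

\appendix

\begin{center}\large\textbf{Supplemental Material}\end{center}

\section{Justification of Lemma~\ref{lem:port}}

\emph{The measurement.} Restrict to the support of $\rho$, so that $\rho={\rm diag}(r_1,\dots,r_d)$ with smallest eigenvalue $r>0$. Let $\ket\Gamma=\sum_a\ket{aa}$ and $\ket\phi=(1\otimes\sqrt\rho)\ket\Gamma$. Every extension is obtained from a purification by a channel, so it suffices to take $\xi=\phi^{\otimes k}$, with references $R_1,\dots,R_k$.

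The references and the ports $A_1,\dots,A_\ell$ are in the state $\sigma=\rho^{\otimes(k+\ell)}$, and Alice holds its canonical purification. If she obtains the measurement operator $E^T$, these systems are left in the unnormalized state $\sqrt\sigma E\sqrt\sigma$.

Put $u=\ell-k$. Let $W$ map $(\mathbb C^d)^{\otimes u}$ identically to $A_1\dots A_u$ and append $\ket\Gamma$ on each pair $R_iA_{u+i}$. Permutations $\pi\in\mathfrak S_\ell$ act on the ports. Define
\begin{equation}
\Omega=\sum_\pi\pi WW^\dagger\pi^{-1},\qquad E_\pi=\Omega^{-1/2}\pi WW^\dagger\pi^{-1}\Omega^{-1/2},
\end{equation}
with inverses taken on the support. The $E_\pi$ sum to the support projector $\Pi$ of $\Omega$. On outcome $\pi$ the list is $\pi(u+1),\dots,\pi(\ell)$. The remaining outcome $1-\Pi$ counts as a failure and gives an arbitrary list.

Both $\Omega$ and $\sigma$ commute with port permutations. After $\pi$ is undone, the successful outcomes together leave the unnormalized state $YY^\dagger$, where
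\begin{equation}
Y=\sqrt{\ell!}\,\sqrt\sigma\,\Omega^{-1/2}W .
\end{equation}
For every $O\ge0$ that commutes with port permutations,
\begin{equation}
\label{eq:dom}
\tr OYY^\dagger=\tr O\sqrt\sigma\,\Pi\sqrt\sigma\le\tr O\sigma .
\end{equation}

\emph{Failure is unlikely.} The unitary group acts on references and ports by $\hat U=\bar U^{\otimes k}\otimes U^{\otimes\ell}$. The correspondence $O\mapsto OW$ is a bijection from the port operators commuting with $U^{\otimes\ell}$ to the intertwiners from $U^{\otimes u}$ to $\hat U$. By Schur--Weyl duality, these intertwiners are spanned by the maps $\pi W$. Hence $\Pi$ projects onto all isotypic components of $\hat U$ that occur in $U^{\otimes u}$.

Every highest weight $\nu$ of $\hat U$ satisfies $\ell\ge\nu_1\ge\dots\ge\nu_d\ge-k$ and $\sum_a\nu_a=u$. It occurs in $U^{\otimes u}$ exactly when $\nu_d\ge0$. Let $\Xi$ project onto the basis vectors in which the letter $d$ appears more often among the references than among the ports. Its range contains every highest weight vector with $\nu_d<0$. By Weyl's formula, each irreducible component has dimension at most $(2\ell+1)^{d^2}$. Schur's lemma then gives
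\begin{equation}
1-\Pi\le(2\ell+1)^{d^2}\int\hat U\,\Xi\,\hat U^\dagger\,dU .
\end{equation}
Since $\rho$ is real, $\tr\sigma\hat U\Xi\hat U^\dagger$ is the probability that $k$ coin tosses show more heads than $\ell$ further tosses, where each coin has bias $\bra dU^\dagger\rho U\ket d\ge r$. By Hoeffding's inequality,
\begin{equation}
\label{eq:fail}
\tr\sigma(1-\Pi)\le(2\ell+1)^{d^2}e^{-\delta^2r^2\ell}.
\end{equation}

\emph{The state after success.} On the first $j$ ports define
\begin{equation}
g_j=\sum_{\pi\in\mathfrak S_j}\tr(\pi^{-1})\,\pi,\qquad h_j=d+\sum_{i<j}(i\;j),
\end{equation}
where the trace is over those $j$ ports and $(i\;j)$ is a transposition. By character theory, $g_j$ is a combination of all nonzero isotypic projectors of $\mathfrak S_j$ with positive coefficients. So it is positive definite and commutes with $\mathfrak S_j$. In particular, the $g_j$ commute with each other.

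Each $\pi\in\mathfrak S_j$ is uniquely $\pi'$ or $(i\;j)\pi'$, with $\pi'\in\mathfrak S_{j-1}$ and $i<j$. The partial trace of $\pi^{-1}$ over port $j$ is $d\,\pi'^{-1}$ in the first case and $\pi'^{-1}$ in the second. This gives $g_j=h_jg_{j-1}$, so $h_j>0$. Now $W^\dagger\pi^{-1}W$ is the partial trace of $\pi^{-1}$ over the last $k$ ports, and the same recursion gives
\begin{equation}
\Omega W=\sum_{\pi\in\mathfrak S_\ell}\pi\,\tr_{u+1,\dots,\ell}(\pi^{-1})\,W=u!\,h_\ell\cdots h_{u+1}W=u!\,g_\ell\,W g_u^{-1}.
\end{equation}
This is a form of the spectral formula of~\cite{SMKH}. Since $\Omega$ commutes with $g_\ell$ and $Wg_u=g_uW$, we can iterate to get $\Omega^tW=(u!\,g_\ell g_u^{-1})^tW$ for all integers $t\ge0$. Polynomial interpolation extends this to $t=-1/2$. Hence
\begin{equation}
h_\ell^{1/2}\,Y=\sqrt{\ell!/u!}\,\big(g_ug_{\ell-1}^{-1}\big)^{1/2}\sqrt\sigma\,W .
\end{equation}
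The operator in brackets does not act on $R_kA_\ell$. On that pair, $\sqrt\sigma W$ has the tensor factor $\rho_\ell^{1/2}\ket\phi$, where $\rho_\ell$ is $\rho$ acting on $A_\ell$. Writing $h=h_\ell/\ell$, and $\phi$ for the projector on $R_kA_\ell$, we conclude that
\begin{equation}
\label{eq:exact}
(1-\phi)\,\rho_\ell^{-1/2}h^{1/2}\,Y=0 .
\end{equation}

\emph{The error of one message.} It remains to see that $h$ acts on $Y$ almost as $\rho_\ell$ does. Let $e^i_{ab}=\ket a\bra b$ on port $i$, and set $O_{ab}=\frac1\ell\sum_{i=1}^\ell e^i_{ab}-r_a\delta_{ab}$. Independence gives $\tr\sigma O_{ab}^\dagger O_{ab}\le1/\ell$. By \eqref{eq:dom}, the Hilbert--Schmidt norms satisfy $\|O_{ab}Y\|_2\le\ell^{-1/2}$ and $\|Y\|_2\le1$. From $(i\;\ell)=\sum_{a,b}e^i_{ab}e^\ell_{ba}$ we obtain
\begin{equation}
(h-r_a)\,e^\ell_{aa}=\sum_be^\ell_{ba}O_{ab}+\frac{d\,e^\ell_{aa}-1}{\ell}.
\end{equation}
Use \eqref{eq:exact}, and then $\sqrt h-\sqrt{r_a}=(\sqrt h+\sqrt{r_a})^{-1}(h-r_a)$:
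\begin{equation}
\label{eq:one}
\|(1-\phi)Y\|_2\le\frac1{\sqrt r}\sum_a\big\|(\sqrt h-\sqrt{r_a})\,e^\ell_{aa}Y\big\|_2
\le\frac1r\sum_a\big\|(h-r_a)\,e^\ell_{aa}Y\big\|_2\le\frac{2d^2}{r\sqrt\ell}.
\end{equation}
Permuting the pairs $R_iA_{u+i}$ leaves $Y$ unchanged, so the same bound holds for every pair.

By \eqref{eq:fail} and \eqref{eq:one}, the state of $R_i$ and the $i$th listed port has fidelity $1-O(1/\ell)$ with $\phi$. The other references are exactly in the state $\rho^{\otimes(k-1)}$. By the gentle measurement lemma, the joint state is within $O(\ell^{-1/2})$ of $\phi\otimes\rho^{\otimes(k-1)}$, as required.

\section{Justification of Lemma~\ref{lem:nonlocal}}

We use the fact that, in any fixed dimension, port-based teleportation with maximally entangled ports converges to the identity channel in diamond norm as the number of ports grows~\cite{IH,BK}.

First allow each position $i$ its own register $F_i$ and its own pair of generalized measurements. We argue by induction on $m$. For $m=1$, take $F_1=G$ and the measurements $\E^0,\E^1$.

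For $m>1$, consider the measurements on $G\otimes\mathbb C^2$, indexed by $s_2,\dots,s_m$, that read a bit $c$ from the qubit and then apply $\E^{(c,s_2,\dots,s_m)}$ to $G$. By induction, positions $2,\dots,m$ implement them with error $\eta/2$, using some encoder ${\cal V}'$.

The new encoder prepares many maximally entangled pairs on $G\otimes\mathbb C^2$. It gives $G$ and one half of each pair to position~1. It encodes each of the other halves separately with ${\cal V}'$. Position~1 appends $\ket{s_1}$ to $G$ and performs the port-based teleportation measurement. Every other position performs its measurement on each encoded half. The function $f_s$ evaluates the outcomes that belong to the port named by position~1. With enough ports, the total error is at most $\eta$.

Passing to the direct sum of the $F_i$, we may assume that all positions use the same two measurements. Refine them to rank-one operators $\proj{v^c_y}$, with $c\in\{0,1\}$ and $1\le y\le D$, adding zero vectors if needed. The maps $V_c=\sum_y\ket y\bra{v^c_y}$ are isometries into $F=\mathbb C^D$, so $V_1=UV_0$ for some unitary $U$. Append $V_0^{\otimes m}$ to the encoder. The bases $\{\ket y\}$ and $\{U^\dagger\ket y\}$ then reproduce the two measurements.

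\section{Justification of Lemma~\ref{lem:list}}

For $1<\alpha\le2$, put $\beta=1-1/\alpha$. The sandwiched R\'enyi divergence is
\begin{equation}
D_\alpha(\omega\|\tau)=\beta^{-1}\log\big\|\tau^{-\beta/2}\omega\,\tau^{-\beta/2}\big\|_\alpha .
\end{equation}
It is at least the relative entropy, and it is quasi-convex and non-increasing in $\tau$. The R\'enyi Holevo information equals the radius $\chi_\alpha(\K)=\min_\tau\max_\xi D_\alpha(\K(\xi)\|\tau)$~\cite{WWY}. Theorem~4 of~\cite{CT} states that every finite-dimensional channel satisfies
\begin{equation}
\lim_{\alpha\downarrow1}\lim_{t\to\infty}\frac1t\chi_\alpha(\K^{\otimes t})=\cc(\K).
\end{equation}
We can therefore fix $\alpha\in(1,2]$ such that, for all large $n$,
\begin{equation}
\label{eq:radius}
\chi_\alpha(\K^{\otimes nj})\le j\log L\qquad\text{for every }j\ge1 .
\end{equation}
By quasi-convexity, the minimizing $\tau$ can be taken to be permutation invariant.

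\emph{A reference state.} Let $\Theta$ average over the permutations of $B'^{\otimes n}$, the output of $\K^{\otimes n}$. In the Schur--Weyl decomposition $\bigoplus_\lambda U_\lambda\otimes V_\lambda$, it measures $\lambda$ and makes the permutation factor $V_\lambda$ maximally mixed. Set
\begin{equation}
v=\sum_\lambda(\dim U_\lambda)^2\le(n+1)^{|B'|^2},\qquad
\sigma=\frac1v\bigoplus_\lambda\frac{\dim U_\lambda}{\dim V_\lambda}\,1 .
\end{equation}
Then $\sigma$ is a permutation-invariant state of full rank. Every positive operator satisfies $\omega^{UR}\le(\dim U)\,1\otimes\omega^R$. Hence, for any further system $R$,
\begin{equation}
\label{eq:twirl}
(\Theta\otimes\id^R)(\omega)\le v\,\sigma\otimes\omega^R .
\end{equation}

Consider $m$ uses of $\K_n$ with an arbitrary input, and let $\omega$ be the output of $\K^{\otimes nm}$, divided into $m$ blocks. Put $\Sigma=\sigma^{\otimes m}$ and $\|O\|_*=\|\Sigma^{-\beta/2}O\,\Sigma^{-\beta/2}\|_\alpha$. This norm is monotone on positive operators and invariant under permutations within blocks.

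For a set $I$ of blocks, let $\omega_I$ be $\omega$ with $\Theta$ applied to every block outside $I$, and let $\omega^{I}$ be the marginal of $\omega$ on $I$. By \eqref{eq:twirl}, $\omega_I\le v^{m-|I|}\,\omega^I\otimes\sigma^{\otimes(m-|I|)}$. The state $\omega^I$ is an output of $\K^{\otimes n|I|}$. The invariant minimizer $\tau$ in \eqref{eq:radius} obeys $\tau\le v^{|I|}\sigma^{\otimes|I|}$, again by \eqref{eq:twirl}. So $D_\alpha(\omega^I\|\sigma^{\otimes|I|})\le|I|\log(vL)$, and
\begin{equation}
\label{eq:subset}
\|\omega_I\|_*\le v^{m-|I|}(vL)^{\beta|I|}\le v^mL^{\beta|I|}.
\end{equation}

\emph{Averaging over the lists.} We use a Schatten-norm covering argument in the spirit of~\cite{CGB}. For a random operator $O$, write $[O]=(\mathbb E\|O\|_*^\alpha)^{1/\alpha}$. The Clarkson--McCarthy inequality~\cite{McC} reads
\begin{equation}
\|O_1+O_2\|_\alpha^\alpha+\|O_1-O_2\|_\alpha^\alpha\le2\|O_1\|_\alpha^\alpha+2\|O_2\|_\alpha^\alpha\qquad(1\le\alpha\le2).
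\end{equation}
By induction, $\mathbb E\|\sum_j\varepsilon_jO_j\|_*^\alpha\le\sum_j\|O_j\|_*^\alpha$ for fixed $O_j$ and independent random signs $\varepsilon_j$.

Let ${\cal R}_i(O)=\frac1L\sum_{j}\pi_jO\pi_j^{-1}$, where $\pi_1,\dots,\pi_L$ is the random list of block $i$. Its mean is $\Theta_i(O)$. For fixed $O$, symmetrization with an independent list gives
\begin{equation}
\big[{\cal R}_i(O)-\Theta_i(O)\big]\le\frac2L\Big[\sum_j\varepsilon_j\,\pi_jO\pi_j^{-1}\Big]\le2L^{-\beta}\|O\|_* .
\end{equation}
Thus $[{\cal R}_i(O)]\le\|\Theta_i(O)\|_*+2L^{-\beta}\|O\|_*$. The lists are independent, and maps on different blocks commute. Apply this bound to one block at a time, conditioning on the other lists and using Minkowski's inequality. With \eqref{eq:subset},
\begin{equation}
\big[{\cal R}_1\cdots{\cal R}_m(\omega)\big]\le\sum_I(2L^{-\beta})^{|I|}\,\|\omega_I\|_*\le(3v)^m .
\end{equation}

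The Holevo information of a channel is at most the largest relative entropy between an output and any fixed state. Take as fixed state $\Sigma$ together with uniformly random lists. Jensen's inequality gives
\begin{equation}
\cc^{(1)}(\K_n^{\otimes m})\le\max_\omega\mathbb E\,D_\alpha\big({\cal R}_1\cdots{\cal R}_m(\omega)\,\big\|\,\Sigma\big)\le\frac m\beta\log(3v).
\end{equation}
Hence $\cc(\K_n)\le\beta^{-1}\log(3v)=O(\log n)$.

\end{document}
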